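# Which Functions Can Be Bit-Centered?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bit centering stores a number as a high-precision offset $o$ plus a low-precision delta $\delta$. To pass such a number through a function $f$, an accelerator with machine epsilon $\varepsilon$ must compute $f(o+\delta)-f(o)$ with error $O(\varepsilon|\delta|)$. For exp and tanh, an addition formula does this in a few operations at every precision. We ask which other functions have such a program, allowing any cached data, any algebraic operations, and any library of one-variable analytic functions on compact domains. We give a complete answer for solutions of linear differential equations with polynomial coefficients, and for their quotients. A program exists exactly when $f$ is a rational expression in algebraic functions, their integrals, exponentials of these integrals, and integrals $\int\log r\,ds/s$ with $r,s$ algebraic. Thus the dilogarithm can be bit-centered, while the trilogarithm, the error function and the GELU activation cannot. We also rule out the gamma function. For these functions every program of fixed size loses a constant fraction of the significant bits, even if library calls are its only inexact operations.

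**Keywords:** bit centering, low-precision training, divided differences, addition theorems, differential Galois theory

## 1. Introduction

Low-precision accelerators make training cheaper, but their rounding errors limit the accuracy of the result. Aberger et al. (2019) remove this limit with *bit centering*. Each number is split as $x=o+\delta$. A host processes the offset $o$ occasionally and in high precision, and the accelerator processes only the small delta. Their analysis of the resulting algorithm, HALP, rests on a *fundamental axiom of bit-centered arithmetic*. For a scalar function $f$, with an exact host and no underflow, the axiom requires that

$$\Delta f(o,\delta)=f(o+\delta)-f(o)$$

be computed with error $O(\varepsilon|\delta|)$.

Subtracting two rounded values of $f$ does not achieve this. For exp and tanh, Aberger et al. rewrite the difference, for example as $e^o\operatorname{expm1}(\delta)$. For other functions they suggest finding a similar rewriting or falling back on polynomial approximation. One might expect that a rewriting only needs the right helper function, as exp needs expm1 and log needs log1p.

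In this paper, we show that for many standard functions no helper exists. An example is the GELU activation $x\Phi(x)$, where $\Phi$ is the normal distribution function (Hendrycks and Gimpel, 2016). Within a class that contains most classical special functions, we determine exactly when a rewriting exists. Beyond the elementary formulas there are two sources, both due to Abel: the addition theorem for integrals of algebraic functions, and the five-term identity of the dilogarithm.

The paper is organized as follows.

- In Section 3, we define bit-centered programs and compare the obvious strategies on GELU.
- In Section 4, we construct programs for a class of functions that we call *Abel type*.
- In Section 5, we show that no other quotient of holonomic functions can be centered. We give a test in terms of the differential Galois group and apply it to standard functions.

## 2. Related work

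Numerical analysts have long computed $\Delta f$ by cancelling terms symbolically. Kahan and Fateman (1999) collect such formulas, and Reps and Rall (2003) turn them into a program transformation. Vavasis (2013) sets the same accuracy target as the fundamental axiom. He notes that subtraction and linearization both miss it when $|\delta|\approx\sqrt\varepsilon$. These works supply rules for particular functions. We know of no earlier proof that an analytic function has no rule.

Demmel et al. (2006) prove that certain polynomials cannot be evaluated accurately in the $1+\varepsilon$ model, even with given black-box operations. We use their error model. Their obstructions are algebraic, and disappear here because we allow every algebraic operation. Results on superpositions of one-variable functions, which go back to Ostrowski (1920), do not apply either, since $\Delta f$ is visibly such a superposition.

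The closest structural results concern identities $\sum_i g_i(u_i(x,y))=0$. Pirio (2005) develops Abel's elimination method for them, and our Lemma 10 adapts that method. Fazoli and Pereira (2026) prove that such relations are Liouvillian when the level curves of the $u_i$ form a web on a projective manifold. That conclusion cannot separate our examples, because the error function and all polylogarithms are Liouvillian. Our programs may also nest their calls, and need not be exact identities.

We borrow two further ideas. The use of Kähler differentials, and of derivations that respect the exponential, follows Ax (1971), Rosenlicht (1976) and Kirby (2010). The link between reciprocity laws on curves and dilogarithms is developed by Goncharov (2005) and Rudenko (2021).

## 3. Bit-Centered Programs

In this section, we define a deliberately generous class of programs and then look at an example.

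### 3.1 Notation

A *program* has a real input $\delta$, a cache $\sigma\in\mathbb R^m$, and a finite list of instructions of two kinds.

- An **arithmetic instruction** applies any semialgebraic function to inputs and earlier results. This includes the four operations, roots of polynomials, comparisons and branching.
- A **library call** applies a function $g$ to one earlier value. Here $g$ is any function that is analytic near a compact interval, or holomorphic near a closed disc. In the second case a pair of reals is read as a complex number. Outside its domain the call returns $0$.

Every cache entry and every result is multiplied by its own factor $1+e$, where $e$ is arbitrary subject to $|e|\le\varepsilon$. For a complex call, $e$ is complex. We write $\Pi(\sigma,\delta,e)$ for the output.

Throughout, $f$ is real analytic near a compact interval $J$ of positive length. For a small fixed $\delta_0>0$, put

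$$\operatorname{err}(o,\varepsilon)=\inf_\sigma\ \sup_{0<|\delta|\le\delta_0}\ \sup_e\ \frac{|\Pi(\sigma,\delta,e)-\Delta f(o,\delta)|}{|\delta|}.$$

The cache may depend on both $o$ and $\varepsilon$. It can therefore hold thresholds and approximation coefficients tuned to the precision.

**Definition 1** *The function $f$ is* centerable *if, for some program and some $\delta_0$, we have $\operatorname{err}(o,\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$ at infinitely many offsets $o\in J$.*

This is weaker than the fundamental axiom, which asks for a locally uniform bound at every offset.

### 3.2 Case Study: GELU

Put GELU itself in the library. We can subtract the cached value $f(o)$ from $f(o+\delta)$. We can instead cache $k$ Taylor coefficients and use Horner's rule. Finally, we can use the second method when $|\delta|\le\varepsilon^{1/(k+1)}$ and the first otherwise. Table 1 lists the errors.

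| Strategy | Operations | Error divided by $\lvert\delta\rvert$ |
|---|---|---|
| Subtract | $O(1)$ | $O(\varepsilon/\lvert\delta\rvert)$ |
| Taylor polynomial | $O(k)$ | $O(\varepsilon+\lvert\delta\rvert^k)$ |
| Hybrid | $O(k)$ | $O(\varepsilon^{1-1/(k+1)})$ |

Table 1: Three strategies for GELU. The same bounds hold for every analytic $f$.

The hybrid loses at most a fraction $1/(k+1)$ of the bits. A longer program makes this fraction smaller. We will see that no program makes it zero.

## 4. Functions That Can Be Centered

In this section, we construct programs for the following class.

**Definition 2** *A function is of* Abel type *if it is a rational expression, with complex coefficients, in finitely many functions of the forms*

$$r,\qquad \int r\,dx,\qquad \exp\int r\,dx,\qquad \int\log r\,\frac{ds}{s},$$

*where $r$ and $s$ range over algebraic functions of $x$.*

Fix a base offset $o_0$ and consider holomorphic germs $w(o,\delta)$ at $(o_0,0)$. Each has an offset $o_w=w(o,0)$ and a delta $\delta_w=w-o_w$. Let $\mathcal C$ be the smallest class of germs that contains $\delta$ and all functions of $o$ alone, and is closed under two rules.

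- **(R1)** Apply a holomorphic algebraic function to several members.
- **(R2)** Apply any holomorphic function to one member whose offset is constant.

**Lemma 3** *If $w\in\mathcal C$, some program computes $\delta_w$ with error $O(\varepsilon|\delta|)$, uniformly near $(o_0,0)$.*

**Proof** For (R1) with function $A$, cache the tuple of offsets $o_w$ and compute $A(o_w+\delta_w)-A(o_w)$ by arithmetic instructions. For (R2) with function $g$, call $z\mapsto g(o_w+z)-g(o_w)$ at $\delta_w$. This is a fixed library function because $o_w$ is constant. The final error is an analytic function of $(o,\delta,e)$ that vanishes when $e=0$ and when $\delta=0$. It is therefore $O(\varepsilon|\delta|)$. ■

Three functions can be applied to members of $\mathcal C$ whose offset is not constant, provided we avoid their singular points. The first two are given by

$$e^w=e^{o_w}e^{\delta_w},\qquad \log w=\log o_w+\log(1+\delta_w/o_w).\tag{1}$$

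Hence the sigmoid, softplus, SiLU and the tanh approximation of GELU are all centerable. The third is the dilogarithm $\operatorname{Li}_2(w)=-\int\log(1-w)\,dw/w$. Abel's five-term identity can be written as

$$\begin{aligned}\operatorname{Li}_2(w)-\operatorname{Li}_2(o_w)={}&\operatorname{Li}_2\Big(\frac{\delta_w}{w}\Big)+\operatorname{Li}_2\Big(\frac{\delta_w}{1-o_w}\Big)-\operatorname{Li}_2\Big(\frac{\delta_w}{w(1-o_w)}\Big)\\&-\log(1-o_w)\log\Big(1+\frac{\delta_w}{o_w}\Big),\end{aligned}\tag{2}$$

as differentiation in $w$ confirms. Every dilogarithm on the right has an argument with offset zero, so (R2) applies.

**Theorem 4** *Let $f$ be of Abel type. Every point of a dense open subset of $J$ has a neighborhood on which one program achieves $\operatorname{err}(o,\varepsilon)=O(\varepsilon)$ uniformly.*

The proof is in the appendix. It replaces an integral from $o$ to $o+\delta$ by several short integrals whose starting points do not depend on $o$.

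## 5. Functions That Cannot Be Centered

In this section, we state the converse. All of its results remain true if the cache and the arithmetic are exact, so that only library calls are rounded. In particular, multiword arithmetic does not avoid them.

A function is *holonomic* if it solves a nonzero homogeneous linear differential equation with polynomial coefficients. A quotient $f$ of holonomic functions lies in a smallest Picard–Vessiot extension of $\mathbb C(x)$. We write $\mathfrak g$ for the Lie algebra of the Galois group of this extension.

**Theorem 5** *A quotient of holonomic functions is centerable if and only if it is of Abel type. In that case $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$.*

Outside this class we have a necessary condition.

**Theorem 6** *Every centerable function satisfies a nontrivial algebraic differential equation over $\mathbb C(x)$.*

**The idea of the proofs.** As $\delta\to0$, the argument of a library call tends either to a constant or to a nonconstant function of $o$. We say that the call is *pinned* or *moving*, respectively. Accuracy forces the sensitivity of the output to each call to vanish with $\delta$, and this lets us eliminate the moving calls. Pinned calls only involve functions near a fixed point. There, every linear differential equation can be solved formally with power series, logarithms and exponentials. We deduce that any Galois symmetry respecting logarithms and exponentials commutes with all the others, which forces Abel type. The full proofs are in the appendix.

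**Corollary 7** *None of the following is centerable:*

1. *$\Phi$, GELU, the derivative of GELU, and the probit score $\Phi'/\Phi$;*
2. *the Airy function and the Bessel functions $J_0$ and $I_0$;*
3. *the polylogarithms $\operatorname{Li}_n$ with $n\ge3$;*
4. *$\Gamma$, $\log\Gamma$ and the digamma function.*

*For any function that is not centerable, any program, and all but finitely many $o\in J$, there is $c>0$ with $\operatorname{err}(o,\varepsilon)\ge\varepsilon^{1-c}$ for all small $\varepsilon$.*

**Proof** By Liouville's theorem, $\Phi$ and $\Phi'$ are algebraically independent over $\mathbb C(x)$. So the Galois group of $\mathbb C(x,\Phi,\Phi')$ consists of all maps $\Phi\mapsto\alpha\Phi+\beta$ with $\alpha\neq0$. Its Lie algebra contains $a,b$ with $[a,b]=b\ne0$. The conjugates of each function in item 1 generate this whole differential field, so Theorem 5 applies.

The functions in item 2 have Galois group $\mathrm{SL}_2$.

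For item 3, the logarithms of the monodromies at $0$ and $1$ give, after scaling, $a,b\in\mathfrak g$ with $a\log x=1$, $a\operatorname{Li}_n=0$ and $b\operatorname{Li}_n=\log^{n-1}x$. Then $[a,[a,b]]\operatorname{Li}_n\ne0$.

Item 4 follows from Theorem 6, since $\Gamma$ satisfies no algebraic differential equation (Hölder, 1887).

Finally, $\operatorname{err}(o,\cdot)$ is subanalytic. If it is not $O(\varepsilon)$, then by (F1) below it is either infinite for small $\varepsilon$ or asymptotic to a positive multiple of $\varepsilon^q$ with $q<1$. ■

This corollary shows that the hybrid bound in Table 1 has the right form. To center GELU, one must add a two-argument primitive or let the program grow with the precision. Its tanh approximation needs neither.

## 6. Conclusion

We classified the quotients of holonomic functions that can be bit-centered by a program of fixed size. The dilogarithm can be centered, but the trilogarithm and GELU cannot.

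The negative results concern worst-case rounding as $\varepsilon\to0$. They do not prevent a short polynomial from being adequate at one given precision, such as 16 bits. They also assume that library calls stay in compact domains of analyticity, so they do not cover a call such as $\log\delta$. Removing this restriction, and finding how fast the program must grow with the precision, remain open.

## Appendix A. Background Results

We use the following published facts. All differential fields have constant field $\mathbb C$, and all derivations are $\mathbb C$-linear.

**(F1) Subanalytic functions** (van den Dries and Miller, 1996; Pawłucki, 1984). We use "subanalytic" to mean globally subanalytic. This class contains our instructions, is closed under first-order definitions, and admits definable choice. An infinite subanalytic subset of $\mathbb R$ contains an interval. If $W$ is open, every finite subanalytic partition of $W\times(0,\delta_0)$ has a part containing an open box $W'\times(0,\delta_1)$.

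If $h(y,t)$ is subanalytic, then off a nowhere dense subanalytic set of $y$ it has an expansion $\sum_{j\ge j_0}h_j(y)t^{j/N}$ for small $t>0$. The coefficients are analytic and subanalytic. The series converges locally uniformly and can be differentiated term by term.

**(F2) Picard–Vessiot theory** (van der Put and Singer, 2003, Chapter 1 and Appendix D). Iterating Picard–Vessiot extensions embeds any differential field in a *linearly closed* one. By this we mean an algebraically closed field that contains a fundamental matrix for each of its integrable linear systems.

Let $P/k$ be a Picard–Vessiot extension of $k=\mathbb C(o)$ with group $G$. Its $G$-stable intermediate differential fields are again Picard–Vessiot. The Lie algebra $\mathfrak g$ consists of the derivations of $P/k$ that commute with $d/do$, and a basis of $\mathfrak g$ is a $P$-basis of all derivations of $P/k$. Over the algebraic closure $\bar k$, the field $\bar kP$ is generated by a point $Y$ of the identity component $G^0$ with $Y'Y^{-1}\in\mathfrak g\otimes\bar k$. The group $G^0$ acts on $Y$ by right translation.

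**(F3) Formal solutions** (van der Put and Singer, 2003, Chapter 3). A linear system over the Puiseux series in $z$ has a fundamental matrix whose entries are polynomials, over that field, in $\log z$ and elements $z^ce^q$. Here $c\in\mathbb C$, and $q$ is a polynomial in some $z^{-1/N}$.

**(F4) Logarithmic forms** (Ax, 1971; Rosenlicht, 1976). Let $\mathbb C\subset E\subset E'$ be fields, and let $c_i\in\mathbb C$ be linearly independent over $\mathbb Q$. If $dv+\sum c_i\,da_i/a_i=0$ in $\Omega^1_{E'/E}$, then $v$ and all $a_i$ are algebraic over $E$. Any sum $\sum c_i\,da_i/a_i$ can be rewritten with independent $c_i$.

**(F5) Abel's theorem with a modulus** (Serre, 1988, Chapter V). Let $X$ be a smooth projective complex curve and $\mathfrak m$ a nonzero effective divisor. There is a morphism $\psi$ from $X\setminus\mathfrak m$ to a commutative algebraic group with the following properties. Pullback by $\psi$ identifies the invariant forms with the forms on $X$ whose poles are bounded by $\mathfrak m$. Over any algebraically closed extension of $\mathbb C$, a divisor $\sum n_y[y]$ of degree zero away from $\mathfrak m$ has $\sum n_y\psi(y)=0$ exactly when it is the divisor of a function $h\equiv1\bmod\mathfrak m$.

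**(F6) Milnor K-theory.** For a smooth projective curve $X$ over a field $M$, the residues of an element of $K_3(M(X))$, normed down to $K_2(M)$, sum to zero (Gille and Szamuely, 2006, Section 7.4). Let $\mathcal O$ be a regular local ring containing an infinite field, with fraction field $M$. Then the kernel of $\mathcal O^\times\otimes\mathcal O^\times\to K_2(M)$ is generated by the tensors $(1-w)\otimes w$ with $w,1-w\in\mathcal O^\times$ (Kerz, 2009).

## Appendix B. Proofs

### B.1 Constructing the programs

**Proof of Theorem 4** By analytic continuation, at every $o_0$ in a dense open set the expression for $f$ has regular ingredients and a nonzero denominator. Put $x=o+\delta$. By Lemma 3, (R1) and (1), it suffices to show that both kinds of integral, evaluated at $x$, lie in $\mathcal C$.

Choose a curve $X$ on which the variable and the algebraic functions are rational, and regard $o$ and $x$ as nearby points of $X$. Choose $\mathfrak m$, avoiding the base point, so that it bounds the poles of $r\,dx$ and contains the zeros and poles of $r$ and $s$.

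Let $\pi$ be the dimension of the group in (F5). Choose points $p_1,\dots,p_\pi$ outside $\mathfrak m$ such that no nonzero form with poles bounded by $\mathfrak m$ vanishes at all of them. By the inverse function theorem, the equation

$$\sum_j\big(\psi(q_j)-\psi(p_j)\big)=\psi(x)-\psi(o)$$

defines holomorphic algebraic germs $q_j(o,\delta)$ with $q_j(o,0)=p_j$. Write

$$\sum_y n_y[y]=[x]-[o]-\sum_j\big([q_j]-[p_j]\big).$$

By (R1) and (R2), every holomorphic function of $q_j$ lies in $\mathcal C$. So for an integral $\Lambda$, with local branches chosen at the base points, it suffices to show that $\sum n_y\Lambda(y)\in\mathcal C$. For $\Lambda=\int r\,dx$ this sum is zero, because the primitive of an invariant form is locally a homomorphism.

Now let $\Lambda=\int\log r\,ds/s$. Let $\mathcal O$ be the regular local ring of holomorphic algebraic germs at $(o_0,0)$, and let $M$ be its fraction field. By (F5), $\sum n_y[y]$ is the divisor of a function $h\equiv1\bmod\mathfrak m$. This function is unique, and hence defined over $M$.

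The symbol $\{h,r,s\}$ has trivial residues on $\mathfrak m$, where $h=1$. Elsewhere $r$ and $s$ are units. So (F6) gives $\sum n_y\{r(y),s(y)\}=0$ in $K_2(M)$, and therefore

$$\sum_y n_y\,r(y)\otimes s(y)=\sum_i m_i\,(1-w_i)\otimes w_i\qquad\text{in }\mathcal O^\times\otimes\mathcal O^\times,$$

with integers $m_i$. Apply the biadditive map $a\otimes b\mapsto\log\big(a/a(o_0,0)\big)\,db/b$ and integrate. This expresses $\sum n_y\Lambda(y)$ as a linear combination of $1$, $\log s(y)$, $\log w_i$ and $\operatorname{Li}_2(w_i)$. These lie in $\mathcal C$ by (1) and (2). ■

### B.2 From programs to differential forms

Fix an offset $o_0$, to be chosen in Lemma 9. We use three fields.

- $K$ is a linearly closed extension of the field of germs at $o_0^+$ of complex-valued subanalytic functions of $o$.
- $F=\bigcup_NK((\delta^{1/N}))$, with derivations $\nabla=(\partial_o,\partial_\delta)$. It is algebraically closed. The *order* of an element is its lowest exponent of $\delta$.
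- $\mathcal U$ is a linearly closed extension of $F$.

For $w\in F$ of positive order, the Taylor shift $T_wa=\sum_ka^{(k)}w^k/k!$ embeds $K$ in $F$. We write $x=o+\delta$ and $f(x)=T_\delta f$.

For $u\in F\setminus\mathbb C$, let $L_u$ be the field of those $h\in F$ with $\nabla h=h'\nabla u$ for some $h'\in F$. These are the functions of $u$ alone. Since the derivations commute, $h'\in L_u$ as well.

**Lemma 8** *Let $u\in F\setminus\mathbb C$ have order at least zero and constant term $a\in K$.*

1. *If $a\notin\mathbb C$, then $L_u=T_wK$ for some $w$, and all its nonzero elements have order zero. We call $L_u$* moving.
2. *If $a\in\mathbb C$, then $L_u$ is the field of Puiseux series in $u-a$ over $\mathbb C$. We call $L_u$* pinned.

**Proof** Let $h\in L_u$ have leading term $b\delta^r$. We compare the two sides of $\partial_oh\,\partial_\delta u=\partial_\delta h\,\partial_ou$.

In the first case, $r\ne0$ would give the right side order $r-1$ and the left side a higher order. So $r=0$. Since $a'\neq0$, we can solve $T_wa=u$ for $w$ by inverting a power series. The chain rule gives $T_wK\subset L_u$. Then $h-T_wb\in L_u$ has positive order, so it is zero.

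In the second case, let $u-a$ have leading term $c\delta^s$. The leading terms give $sb'c=rbc'$, so $b$ is a constant multiple of $c^{r/s}$. Subtract that multiple of $(u-a)^{r/s}$ from $h$ and repeat. The exponents keep a common denominator, so this expands $h$ as claimed. The reverse inclusion is the chain rule. ■

In particular, $L_o=K$ and $L_x=T_\delta K$.

Let $\Omega=\Omega^1_{\mathcal U/\mathbb C}$ be the space of Kähler differentials. Elements of $\mathcal U$ are algebraically independent exactly when their differentials are linearly independent. Derivations are the linear functionals on $\Omega$.

Each $\partial\in\{\partial_o,\partial_\delta\}$ acts on $\Omega$ by $\partial(a\,db)=\partial a\,db+a\,d(\partial b)$. A form killed by both is *horizontal*. Horizontal forms that are independent over $\mathbb C$ are independent over $\mathcal U$, and a $\partial$-stable subspace of their span is spanned by $\mathbb C$-combinations of them. Both statements follow by differentiating a shortest linear combination.

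Define derivations

$$\omega(h)=dh-\partial_oh\,do-\partial_\delta h\,d\delta,\qquad \tau_u(h)=dh-h'\,du=\omega(h)-h'\omega(u),$$

the second for those $h\in\mathcal U$ with $\nabla h=h'\nabla u$. A direct computation gives

$$\partial\,\tau_u(h)=(\partial u)\,\tau_u(h').\tag{3}$$

For $L=L_u$, let $I^0_L$ be the $L$-span of $\tau_u(L)$, and let $I_L$ be its $\mathcal U$-span. These spaces depend only on $L$. If $\{u,b_\alpha\}$ is a transcendence basis of $L$, then the forms $\tau_u(b_\alpha)$ are a basis of both. By (3), $I_L$ is $\partial$-stable. We abbreviate $I_o=I_{L_o}$ and $I_x=I_{L_x}$.

**Lemma 9** *Suppose $f$ is centerable when only library calls are rounded. For every $o_0$ in some interval, there are finitely many moving or pinned fields $L_{u_i}$, forms $\tau_i\in I^0_{L_{u_i}}$, and elements $S_i\in F$ of positive order, such that*

$$\omega(f(x))-\sum_iS_i\tau_i\in I_o.\tag{4}$$

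**Proof** Write the error of the $i$th call as $\varepsilon\xi_i$. We count a complex call and its conjugate as two calls, and treat $\xi_i,\bar\xi_i$ as independent variables by using Wirtinger derivatives.

The offsets with $\operatorname{err}=O(\varepsilon)$ form an infinite subanalytic set, which is therefore uncountable. So for some integer $n$, there is an interval of offsets on which $\operatorname{err}<n\varepsilon$ for all $\varepsilon<1/n$. Choose a subanalytic cache $\sigma(o,\varepsilon)$ that attains this bound. Every value in the program is then a subanalytic function of $(o,\xi,\delta,\varepsilon)$.

The result $v$ of an arithmetic instruction is a root of one of the polynomials describing its graph that does not vanish identically in $v$. It is therefore a simple root of that polynomial or of one of its $v$-derivatives. By (F1), there is a box of points $(o,\xi,\delta)\in W\times(0,\delta_1)$, at each of which the following hold for all small $\varepsilon$.

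- Every value has a Puiseux expansion in $\varepsilon$, with coefficients analytic on the box.
- Each call has its argument inside its domain, or outside it, with the same alternative throughout the box.
- Each arithmetic result satisfies $Q(\text{operands},v)=0\ne\partial_vQ(\text{operands},v)$ for a fixed polynomial $Q$.

The output is $\Pi=\Delta f+\varepsilon R+o(\varepsilon)$, where $|R|\le n\delta$. Expanding $R$ in $\delta$ by (F1) and shrinking the box, we get $S_i:=\partial R/\partial\xi_i=O(\delta)$.

Fix $(o_0,\xi)\in W$. Expansion in $\delta$ embeds the ring of analytic subanalytic functions of $(o,\delta)$ on the box into $F$, compatibly with $\nabla$. So all values and their $\xi$-derivatives become elements of $F((t))$, where $t=\varepsilon^{1/N}$. Let $\omega$ act on these series coefficient by coefficient.

Consider a call $v_i=g(u)(1+\varepsilon\xi_i)$, taking $g=0$ if it is outside its domain. If $g\neq0$, then $u$ is bounded, so its limit $u_i\in F$ at $\varepsilon=0$ exists and has order at least zero. Taylor expansion at $u_i$ gives

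$$\omega(g(u))-g'(u)\omega(u)=\sum_{k\ge0}\Big(\omega\big(g^{(k)}(u_i)\big)-g^{(k+1)}(u_i)\,\omega(u_i)\Big)\frac{(u-u_i)^k}{k!}.$$

If $g=0$ or $u_i$ is constant, the left side vanishes. We then set $\Theta_i=0$ and omit the call from (4). Otherwise $g(u_i)\ne0$, and we let $\Theta_i$ be the left side divided by $g(u)$. This is a power series in $t$ with constant term $\tau_i=\tau_{u_i}(g(u_i))/g(u_i)\in I^0_{L_{u_i}}$.

Now consider the derivation

$$\rho=\omega-\sum_i\frac{1+\varepsilon\xi_i}{\varepsilon}\,\Theta_i\,\frac{\partial}{\partial\xi_i}.$$

By construction, $\rho(v_i)=g'(u)(1+\varepsilon\xi_i)\rho(u)$ at each call. At an arithmetic instruction, applying $\rho$ to $Q=0$ expresses $\rho(v)$ linearly in the values of $\rho$ on the operands. Also $\rho(\delta)=0$, and $\rho$ sends the cache into $I_o((t))$. By induction, $\rho(\Pi)\in I_o((t))$.

The constant term of $\rho(\Pi)$ is $\omega(\Delta f)-\sum S_i\tau_i$. Since $\omega(f(o))\in I_o$, this gives (4). ■

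### B.3 Removing the moving calls

For distinct fields $L_j=L_{u_j}$, a *relation* is a tuple $(\eta_1,\dots,\eta_n)\in\prod_jI_{L_j}$ with sum zero.

**Lemma 10** *Every relation is a $\mathcal U$-linear combination of relations with horizontal entries.*

**Proof** Let $X_j=(\partial_\delta u_j)\partial_o-(\partial_ou_j)\partial_\delta$. By (3), $X_j$ kills a basis of $I_{L_j}$. So each form in $I_{L_j}$ lies in a finite-dimensional $X_j$-stable space, and is killed by a monic polynomial in $X_j$ over $\mathcal U$.

Choose such an operator $B_n$ killing $\eta_n$, then $B_{n-1}$ killing $B_n\eta_{n-1}$, and so on. The product $B_2\cdots B_n$ kills $\eta_2,\dots,\eta_n$, and hence $\eta_1$. A monic polynomial in $X_1$ also kills $\eta_1$.

The $X_j$ are pairwise nonproportional, so the principal symbols of these two operators are coprime binary forms. The ideal they generate contains all forms of large degree. Thus every derivative of $\eta_1$ of high order is a combination of derivatives of lower order.

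The same holds for each entry. So the derivatives of the tuple span a finite-dimensional $\partial$-stable space of relations. Since $\mathcal U$ is linearly closed, this space has a horizontal basis. ■

An *elementary form* over a differential subfield $E\subset\mathcal U$ is a form

$$dv+\sum_ic_i\frac{da_i}{a_i}\qquad\text{with}\qquad\nabla v+\sum_ic_i\frac{\nabla a_i}{a_i}=0,$$

where $v\in E$, $a_i\in E^\times$ and $c_i\in\mathbb C$. These forms are closed and horizontal, and they make up a $\mathbb C$-vector space. A derivation $E\to E$ is *elementary* if it vanishes on all of them. We write $\iota_\lambda$ for contraction with a derivation $\lambda$.

**Lemma 11** *Let $\eta\in I_L$ be horizontal.*

1. *If $L$ is moving, then $\eta\in I_L^0$.*
2. *If $L$ is pinned, then $\iota_\lambda d\eta=0$ for every elementary derivation $\lambda$ of $\mathcal U$ that vanishes on $I_L$.*

**Proof** Write $L=L_u$, taking $u=o+w$ in the moving case and $u$ of positive order in the pinned case. Expand $\eta=\sum a_\alpha\tau_u(b_\alpha)$ in the basis above. By (3), horizontality gives a finite linear system $\nabla a=(Aa)\nabla u$, with $A$ a matrix over $L$.

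If $L$ is moving, it is isomorphic to $K$ and so is linearly closed. Hence $a_\alpha\in L$.

If $L$ is pinned, (F3) shows that each $a_\alpha$ is a polynomial over $L$ in elements $\ell,y\in\mathcal U$ with $\ell'=1/u$ and $y'/y=c/u+q'$, where $q\in L$. The forms $\tau_u(\ell)$ and $\tau_u(y)/y-\tau_u(q)$ are elementary. So $\lambda$ vanishes on every $\tau_u(a_\alpha)$. Finally,

$$d\eta=\sum_\alpha\tau_u(a_\alpha)\wedge\tau_u(b_\alpha)+du\wedge\sum_\alpha\big(a_\alpha'\tau_u(b_\alpha)+a_\alpha\tau_u(b_\alpha')\big).$$

The last sum is zero by horizontality, and $\iota_\lambda$ kills the first. ■

Let $\mathfrak h$ be the $\mathbb C$-space of horizontal forms $\eta\in I_x$ that can be written as

$$\eta=\eta_o+\sum_j\eta_j,\tag{5}$$

where $\eta_o\in I_o$ is horizontal and each $\eta_j$ is a horizontal form in $I_L$ for some pinned $L$.

**Lemma 12** *If (4) holds, then $\omega(f(x))$ lies in the $L_x$-span of $\mathfrak h$.*

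**Proof** Group the terms of (4) by field to obtain a relation. Let $L_1=L_x,L_2,\dots,L_n$ be its moving fields other than $L_o$. Let $\mathfrak c_j$ be the space of horizontal forms in $I_{L_j}$, which lies in $I^0_{L_j}$ by Lemma 11. Let $\mathfrak r\subset\prod_j\mathfrak c_j$ be obtained from the horizontal relations by dropping the pinned entries and the entry in $I_o$. If $(\eta,0,\dots,0)\in\mathfrak r$, then $\eta\in\mathfrak h$.

Suppose the conclusion fails. We construct $L_j$-linear maps $\phi_j:I^0_{L_j}\to L_j$ whose sum vanishes on $\mathfrak r$, with $\phi_1(\omega(f(x)))\ne0$.

If $\omega(f(x))\notin L_x\mathfrak c_1$, take $\phi_j=0$ for $j>1$, and choose $\phi_1$ to vanish on $\mathfrak c_1$ but not on $\omega(f(x))$. Otherwise, choose a $\mathbb C$-linear functional on $\mathfrak c_1$ that vanishes on $\mathfrak h$ and whose $L_x$-linear extension is nonzero on $\omega(f(x))$. It extends to a functional on $\prod_j\mathfrak c_j$ that vanishes on $\mathfrak r$. Extend each component $L_j$-linearly to $I^0_{L_j}$.

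Now extend the $\phi_j$ by $\mathcal U$-linearity. By Lemma 10, their sum vanishes on our relation. Hence

$$\phi_1\big(\omega(f(x))\big)=\sum_{j=1}^n\ \sum_{i:\,L_{u_i}=L_j}S_i\,\phi_j(\tau_i).$$

By Lemma 8, the left side has order zero and the right side has positive order. This is a contradiction. ■

**Proof of Theorem 6** By Lemmas 9 and 12, $\omega(f(x))=\tau_x(f(x))$ lies in the $\mathcal U$-span of finitely many horizontal forms. That span is $\partial$-stable, so by (3) it contains $\tau_x(f^{(k)}(x))$ for every $k$. These forms are therefore linearly dependent. Hence $x,f,f',\dots$ are algebraically dependent. ■

### B.4 The Galois group

**Lemma 13** *Let $E\subset K$ be an algebraically closed differential subfield. Every elementary derivation of $E$ extends to an elementary derivation $\lambda$ of $\mathcal U$ that preserves $K$ and acts on $F$ coefficient by coefficient.*

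**Proof** We first show that an elementary derivation of any algebraically closed differential field $E\subset\mathcal U$ extends to an elementary derivation of any larger differential field $E'\subset\mathcal U$. View it as a linear functional on $E'\,dE$. Let $V$ be the $E'$-span of the elementary forms over $E'$.

The space $V\cap E'\,dE$ is $\partial$-stable, so it is spanned by elementary forms. By (F4), these are elementary over $E$, and the functional vanishes on them. We can therefore extend it by zero on $V$, and then arbitrarily.

Use this to extend the derivation to $K$, and let it act on the coefficients of series in $F$. We check that the result is elementary. Given an elementary form $dv+\sum c_i\,da_i/a_i$ over $F$, write $a_i=\alpha_i\delta^{r_i}\exp(m_i)$, with $\alpha_i\in K$ and $m_i$ of positive order. Put $\gamma=v+\sum c_im_i$. Then $\partial_\delta\gamma=-\sum c_ir_i/\delta$.

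The derivative of a Puiseux series has no $\delta^{-1}$ term, so $\gamma\in K$. Thus $d\gamma+\sum c_i\,d\alpha_i/\alpha_i$ is elementary over $K$. The derivation takes the same value on this form as on the original one, and that value is zero.

Finally, extend from $F$ to $\mathcal U$ by the first step. ■

**Proof of Theorem 5** Theorem 4 gives one direction. For the other, let $f$ be centerable. Choose $o_0$ in Lemma 9 away from the singularities of the differential equations involved. Then the smallest Picard–Vessiot field $P$ containing $f$ consists of germs in $K$. It is generated over $k=\mathbb C(o)$ by the conjugates of $f$ and their derivatives.

Let $\bar P$ be the algebraic closure of $P$ in $K$. Let $\mathfrak z\subset\mathfrak g$ consist of the derivations whose unique extension to $\bar P$ is elementary.

*Step 1: $\mathfrak z$ is central.* By (F2), we may identify $\mathfrak g^*$ with the forms over $P$ that vanish on $\partial_o$ and are constant on $\mathfrak g$. These forms are horizontal, because $\mathfrak g$ commutes with $\partial_o$. Choose a $\mathbb C$-basis $c_s$ of $\mathfrak gf$, and define $\eta^s\in\mathfrak g^*$ by $af=\sum_sc_s\eta^s(a)$. Then $df-f'\,do=\sum_sc_s\eta^s$, and so

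$$\omega(f(x))=\sum_s(T_\delta c_s)(T_\delta\eta^s).$$

The forms $T_\delta\eta^s$ are horizontal, and the $T_\delta c_s$ are independent over $\mathbb C$. By Lemma 12, each $T_\delta\eta^s$ lies in $\mathfrak h$ and so has a decomposition (5).

Let $b\in\mathfrak z$, and extend it to $\lambda$ by Lemma 13. Since $b$ commutes with $\partial_o$, we have $\lambda T_\delta=T_\delta b$ on $P$. Since $\lambda$ acts coefficientwise, it obeys the chain rule for Puiseux series with complex coefficients. By Lemma 8, it therefore vanishes on $I_L$ for every pinned $L$. Applying $\iota_\lambda d$ to (5) and using Lemma 11 gives

$$T_\delta(\iota_b\,d\eta^s)=\iota_\lambda\,d\eta_o.$$

The left side lies in $\mathcal U\,dL_x$. The right side lies in $\mathcal U\,dK$, because $\eta_o\in I_K^0$. The field $L_x$ is stable under $\partial_\delta$ with constants $\mathbb C$, while $\partial_\delta$ kills $K$. By the Wronskian criterion, $L_x$ and $K$ are linearly disjoint over $\mathbb C$. So the two spaces meet only in zero, and $\iota_b\,d\eta^s=0$.

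For $a\in\mathfrak g$ we have $d\eta^s(b,a)=\eta^s([a,b])$. Hence $[a,b]f=0$.

Automorphisms in $G$ extend to $\bar P$ and permute its elementary forms, so $\mathfrak z$ is stable under conjugation. It follows that $[\mathfrak g,\mathfrak z]$ kills every conjugate of $f$, along with its derivatives. Therefore $[\mathfrak g,\mathfrak z]=0$.

*Step 2: the bracket condition.* An elementary form over $\bar P$ is closed and takes constant values on $\mathfrak g$. So it vanishes on commutators. This gives $[\mathfrak g,\mathfrak g]\subset\mathfrak z$, and hence $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$.

*Step 3: the form of $f$.* The connected nilpotent group $G^0$ is the product of a torus and a unipotent group with Lie algebra $\mathfrak u$. Write the point $Y$ of (F2) as $(y,\exp Z)$. The coordinates of $y$ have algebraic logarithmic derivatives, so they have the form $\exp\int r\,do$. By Step 2, the unipotent part satisfies

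$$Z'+\tfrac12[Z,Z']\in\mathfrak u\otimes\bar k.$$

Choose a basis of $\mathfrak u$ whose last vectors span its center, and let $z_1,\dots,z_p$ be the coordinates of $Z$ along the other vectors. Then $z_i'\in\bar k$. Each central coordinate is the integral of an algebraic function plus a linear combination of the integrals $\int z_i\,dz_j$.

For $a\in\mathfrak g$, the value $a(z_i)$ is the $i$th coordinate of the $\mathfrak u$-component of $a$. This functional vanishes on the center of $\mathfrak g$, and so on $\mathfrak z$. But $\mathfrak z$ is the common kernel of the functionals given by elementary forms. So some elementary form $dv+\sum_l c_l\,da_l/a_l$ over $\bar P$ agrees with $dz_i$ on $\mathfrak g$. We take the $c_l$ independent over $\mathbb Q$.

By (F2), the two forms are equal in $\Omega^1_{\bar P/\bar k}$. By (F4), $z_i-v$ and all the $a_l$ lie in $\bar k$. Since $v'=-\sum c_la_l'/a_l$, the function $z_i$ is an algebraic function plus a linear combination of logarithms of algebraic functions.

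After integration by parts, each $\int z_i\,dz_j$ is therefore a linear combination of terms $\int r\,do$, $r\log s$ and $\int\log r\,ds/s$. Thus every coordinate of $Y$ is of Abel type, and so is $f\in\bar k(Y)$. ■

## References

C. R. Aberger, C. De Sa, M. Leszczynski, A. Marzoev, K. Olukotun, C. Ré, and J. Zhang. High-accuracy low-precision training. Manuscript, 2019. Earlier version: arXiv:1803.03383.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

J. Demmel, I. Dumitriu, and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. In *Foundations of Computational Mathematics, Santander 2005*, 2006. arXiv:math/0508350.

G. Fazoli and J. V. Pereira. Abelian relations are Liouvillian. arXiv:2609.21007, 2026.

P. Gille and T. Szamuely. *Central Simple Algebras and Galois Cohomology*. Cambridge University Press, 2006.

A. B. Goncharov. Polylogarithms, regulators, and Arakelov motivic complexes. *Journal of the American Mathematical Society*, 18, 2005.

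D. Hendrycks and K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415, 2016.

O. Hölder. Über die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Mathematische Annalen*, 28, 1887.

W. Kahan and R. J. Fateman. Symbolic computation of divided differences. *ACM SIGSAM Bulletin*, 33(2), 1999.

M. Kerz. The Gersten conjecture for Milnor K-theory. *Inventiones Mathematicae*, 175, 2009.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42, 2010.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8, 1920.

W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*, 32, 1984.

L. Pirio. Abelian functional equations, planar web geometry and polylogarithms. *Selecta Mathematica*, 11, 2005. arXiv:math/0212146.

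T. W. Reps and L. B. Rall. Computational divided differencing and divided-difference arithmetics. *Higher-Order and Symbolic Computation*, 16, 2003.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65, 1976.

D. Rudenko. The strong Suslin reciprocity law. *Compositio Mathematica*, 157, 2021. arXiv:1511.00520.

J.-P. Serre. *Algebraic Groups and Class Fields*. Springer, 1988.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

S. A. Vavasis. Some notes on applying computational divided differencing in optimization. arXiv:1307.4097, 2013.
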